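\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\smax}{smax}
\def\O{\mathcal{O}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\B{\mathbb{B}}
\def\C{\mathcal{C}}

\title{\textbf{Optimization via Randomized Switching: Near-Optimal Complexity for Any Number of Smooth Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Switching methods solve problems with functional constraints by using, at each iteration, the gradient of either the objective or a constraint. For a convex, $L$-smooth objective and one such constraint, Upadhyay, Moon, and Hashemi proved an $\O(\epsilon^{-2})$ bound and asked whether a duality-free switching method can profit from smoothness. We give a randomized switching method that does so for any number $m$ of constraints. Let $D$ bound the initial distance to a solution and let $K=LD^2/\epsilon$. The method finds an $\epsilon$-solution after $\tilde{\O}(mK^{1/3}+\sqrt{mK})$ expected evaluations of individual functions and their gradients. Its output is always correct, and it needs no Slater point, Lagrange multiplier, or Lipschitz bound on the functions. The best earlier bound under these assumptions is $\tilde{\O}(m\sqrt K)$. Our bound is optimal up to logarithmic factors, whereas every deterministic method needs $\Omega(m\sqrt K)$ evaluations. The result also closes a gap left by Carmon, Jambulapati, Jin, and Sidford for minimizing a maximum of smooth convex functions.
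\end{abstract}

\section{Introduction}\label{sec:intro}
We study the convex program with $m\ge1$ functional constraints
\begin{equation}\label{eq:P}\tag{P}
w^\ast\in\arg\min_{w\in\R^d} f(w)\qquad\text{subject to}\quad g(w):=\max_{1\le i\le m}g_i(w)\le0,
\end{equation}
and write $f^\ast=f(w^\ast)$. Accuracy is measured as follows.

\begin{definition}
A point $\hat w$ is an $\epsilon$-solution of \eqref{eq:P} when $f(\hat w)\le f^\ast+\epsilon$ and $g(\hat w)\le\epsilon$.
\end{definition}

A classical way to find such a point is the Switching Gradient Method (SGM) \cite{polyak,shor}. It steps along $-\nabla f$ when the constraints hold up to $\epsilon$, and along the negative gradient of a most violated constraint otherwise. For Lipschitz convex functions it takes $\O(\epsilon^{-2})$ iterations.

Upadhyay, Moon, and Hashemi \cite{umh} analyzed SGM when $m=1$ and $f,g$ are convex, $L$-smooth, and bounded below. Let $w_1$ be the starting point, let $\|w_1-w^\ast\|\le D$, and put
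\[
K:=\frac{LD^2}{\epsilon},\qquad \Delta_{\max}:=\max\{f(w^\ast)-\inf f,\ g(w^\ast)-\inf g\}.
\]
Their Theorem 2 gives an $\epsilon$-solution after
\begin{equation}\label{eq:old}
\O\big(K+K\Delta_{\max}/\epsilon\big)
\end{equation}
iterations, which is again of order $\epsilon^{-2}$. Their explicit soft and proximal variants have guarantees of the same order, and they ask for duality-free switching methods that gain from smoothness. With many constraints there is a second cost, since each switching decision evaluates all $m$ of them.

\subsection{Contribution}
We account for both costs by charging one \emph{oracle call} for the value and gradient of one of $f,g_1,\dots,g_m$ at one point. Our first question is:
\begin{center}\it
Q1: How few oracle calls can a switching method make when the objective and all $m$ constraints are smooth?
\end{center}
Our main result, Theorem \ref{thm:main}, gives a method that always returns an $\epsilon$-solution and makes
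\begin{equation}\label{eq:new}
\tilde{\O}\big(mK^{1/3}+\sqrt{mK}\big)
\end{equation}
calls in expectation, where $\tilde{\O}$ hides logarithmic factors. It assumes only convexity and smoothness. For $m=1$ it replaces \eqref{eq:old} by $\tilde{\O}(\sqrt K)$, and $\Delta_{\max}$ survives only inside an iterated logarithm. For fixed $m$ this order in $\epsilon$ is known for methods of other kinds \cite{nesterov,zhanglan,deng}. What is new, to our knowledge, for first-order methods of any kind is the joint dependence on $m$ and $\epsilon$. Up to logarithms, \eqref{eq:new} improves their bound $m\sqrt K$ by the factor $\min\{\sqrt m,K^{1/6}\}$; see Table \ref{tab}.

The method picks the function to switch to at random, which raises a second question:
\begin{center}\it
Q2: Can another method do better, and is the randomness needed?
\end{center}
Theorem \ref{thm:rand} shows that \eqref{eq:new} is optimal up to logarithmic factors. Theorem \ref{thm:det} shows that deterministic methods need $\Omega(m\sqrt K)$ calls. Both lower bounds adapt known constructions, so the upper bound is the main contribution.

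\begin{table}[t]
\centering
\caption{Oracle calls for $L=D=1$, without logarithmic factors. Lipschitz constants, $\Delta_{\max}$, and multipliers are treated as $\O(1)$ in the bounds that involve them. The upper bounds of \cite{cjjs21,cjjs24} concern minimizing a maximum and transfer to \eqref{eq:P} by bisection on $f^\ast$.}\label{tab}
\vspace{0.5em}
\begin{tabular}{lll}
\toprule
Method & Oracle calls & At $m=1/\epsilon$\\
\midrule
SGM \cite{umh} & $m\epsilon^{-2}$ & $\epsilon^{-3}$\\
Linearization and level methods \cite{nesterov,zhanglan,deng} & $m\epsilon^{-1/2}$ & $\epsilon^{-3/2}$\\
Ball acceleration \cite{cjjs21} & $m\epsilon^{-2/3}+\sqrt m\,\epsilon^{-1}$ & $\epsilon^{-5/3}$\\
Ball acceleration \cite{cjjs24} & $m\epsilon^{-1/3}+\epsilon^{-2}$ & $\epsilon^{-2}$\\
\textbf{Theorem \ref{thm:main}} & $m\epsilon^{-1/3}+\sqrt m\,\epsilon^{-1/2}$ & $\epsilon^{-4/3}$\\
\midrule
Lower bound (\cite{cjjs21}, Theorem \ref{thm:rand}) & $m\epsilon^{-1/3}+\sqrt m\,\epsilon^{-1/2}$ & $\epsilon^{-4/3}$\\
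\bottomrule
\end{tabular}
\end{table}

These are statements about oracle complexity. As in \cite{nesterov,zhanglan,deng}, we assume that explicit convex subproblems built from stored linearizations are solved exactly. Our iterations therefore take more arithmetic than those of SGM or of \cite{cjjs21,cjjs24}, and we claim no improvement in running time for large $m$.

\subsection{Related Work}
Switching methods have been extended to mirror descent \cite{bayandina}, expectation constraints \cite{lanzhou}, and weakly convex problems \cite{huanglin}. Faster rates for smooth convex problems have come from other approaches. Nesterov \cite[Section 2.3]{nesterov} combines accelerated steps on a linearized problem with a search for $f^\ast$. Zhang and Lan \cite{zhanglan} obtain $\O(\epsilon^{-1/2})$ iterations with a constant that depends on an optimal multiplier. Deng, Lan, and Lin \cite{deng} give parameter-free level methods in which this dependence can be traded for a factor $\log(1/\epsilon)$. Each iteration of these methods evaluates every constraint. The recent bound of Lin and Zhang \cite{linzhang} under quadratic growth also grows at least linearly with the number of potentially active constraints.

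The closest work concerns minimizing a maximum of $m$ convex functions. Carmon, Jambulapati, Jin, and Sidford \cite{cjjs21} apply ball acceleration \cite{ball} to the softmax. For smooth functions, their Table 1 lists the lower bound $mK^{1/3}+\sqrt{mK}$ against the upper bound $m\sqrt K$, and they note the gap. In \cite{cjjs24} the same authors reach $\tilde{\O}(m\epsilon^{-1/3}+\epsilon^{-2})$ for $1$-Lipschitz, $1$-smooth functions. This matches the lower bound when $m\gtrsim\epsilon^{-5/3}$. Corollary \ref{cor} matches it for every $m$. For non-smooth components, see \cite{asi,gladin}.

Several of our ingredients are borrowed. The softmax is from \cite{smoothing}, and linearizing all functions on a ball of radius about $\sqrt{\epsilon/L}$ is the idea of \cite{cjjs24}. Refreshing one randomly chosen lower model per iteration is the mechanism of SDCA and MISO for finite sums \cite{sdca,miso}, and mixed uniform and importance sampling appears in \cite{zhao}. Our outer loop is a variant of accelerated inexact proximal point methods \cite{ms,catalyst,ball}, with a relative error test as in \cite{ms}. The new step is Theorem \ref{thm:prox}. We keep the lower models \emph{inside} the softmax and sample from the weights that they induce. The resulting linear rate depends on neither the sharpness of the softmax nor the size of the gradients.

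\subsection{Organization}
Section \ref{sec:background} fixes notation. Section \ref{sec:switch} computes a proximal step by randomized switching, and Section \ref{sec:accel} accelerates it and states the main theorem. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:conclusion} lists open questions. All theorems are proved in the appendices.

\section{Background}\label{sec:background}
We write $[n]=\{1,\dots,n\}$, $[a]_+=\max\{a,0\}$, and $\B(c,r)$ for the closed Euclidean ball with center $c$ and radius $r$. Logarithms are natural. The numbers $L$, $D$, and $\epsilon$ are given to the algorithm. We assume $K\ge1$, which can be arranged by increasing $L$.

\begin{definition}[Smoothness and linearization]
A function $h:\R^d\to\R$ is $L$-smooth if its gradient is $L$-Lipschitz. Its linearization at $c$ is $\ell_h(w;c)=h(c)+\langle\nabla h(c),w-c\rangle$.
\end{definition}

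A convex, $L$-smooth function satisfies
\begin{equation}\label{eq:sandwich}
0\le h(w)-\ell_h(w;c)\le\tfrac L2\|w-c\|^2\qquad\text{for all }w,c.
\end{equation}
We also use the following standard consequence.

\begin{lemma}\label{lem:minorant}
Let $h$ be convex and $L$-smooth, and let $\ell$ be an affine function with slope $a$ and $\ell\le h$ on $\R^d$. Then $\|\nabla h(w)-a\|^2\le2L\,(h(w)-\ell(w))$ for all $w$.
\end{lemma}
\begin{proof}
With $e=\nabla h(w)-a$, \eqref{eq:sandwich} gives $0\le(h-\ell)(w-e/L)\le(h-\ell)(w)-\|e\|^2/(2L)$.
\end{proof}

For $\beta>0$ and $a\in\R^n$, define
\[
\smax_\beta(a)=\frac1\beta\log\Big(\frac1n\sum_{i=1}^ne^{\beta a_i}\Big),\qquad
\sigma_\beta(a)=\nabla\smax_\beta(a)=\Big(\frac{e^{\beta a_i}}{\sum_je^{\beta a_j}}\Big)_{i\in[n]}.
\]
The function $\smax_\beta$ is convex and increasing in each coordinate. Adding a constant to all coordinates adds that constant to its value. Moreover,
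\begin{equation}\label{eq:smax}
\max_ia_i-\beta^{-1}\log n\le\smax_\beta(a)\le\max_ia_i.
\end{equation}

\section{Randomized Soft Switching}\label{sec:switch}
In this section and in Section \ref{sec:level}, $h_1,\dots,h_n$ are arbitrary convex, $L$-smooth functions and $n\ge2$. We set
\[
H(w)=\max_ih_i(w),\qquad\Phi(w)=\smax_\beta\big(h_1(w),\dots,h_n(w)\big).
\]
To solve \eqref{eq:P} we will choose a level $\tau$, meant as a guess of $f^\ast$, and take
\begin{equation}\label{eq:level}
n=m+1,\qquad h_i=g_i\quad(i\in[m]),\qquad h_n=f-\tau.
\end{equation}

\subsection{A Soft Switch That Is a Gradient Field}
For $m=1$, the choice \eqref{eq:level} gives
\[
\nabla\Phi=p\,\nabla g+(1-p)\,\nabla f,\qquad p=\frac1{1+\exp(-\beta[g-(f-\tau)])}.
\]
This is the sigmoid switching field of \cite{umh} with the fixed threshold $\epsilon$ replaced by $f(w)-\tau$. After this change the field is the gradient of a convex function. The skew-symmetric part found in \cite{umh} disappears, and the backward Euler step is a proximal step of $\Phi$, which exists for every step size.

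It remains to compute that step cheaply. Accuracy requires $\beta$ of order $\epsilon^{-1}\log n$, so $\Phi$ is badly conditioned, and one evaluation of $\nabla\Phi$ takes $n$ calls.

\subsection{The Implicit Step from One Gradient per Iteration}
The term $\Delta_{\max}$ in \eqref{eq:old} comes from using Lemma \ref{lem:minorant} with the constant minorants $\inf f$ and $\inf g$. We use minorants built from past linearizations instead, so that the corresponding term shrinks as the method runs.

The Randomized Switching Proximal step (RSP) takes a center $c$ and uses the parameters
\begin{equation}\label{eq:params}
\eta=\frac n{2L},\qquad r=\sqrt{\frac2{L\beta}}.
\end{equation}
It queries every $h_i$ at $c$ and starts from the models $M_{0,i}=\ell_{h_i}(\cdot\,;c)$. Write $M_t=(M_{t,i})_{i\in[n]}$ and $\Phi_t(w)=\smax_\beta(M_t(w))$. For $t=0,1,\dots$, RSP performs
\begin{equation}\label{eq:RSP}\tag{RSP}
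\begin{aligned}
&y_t=\arg\min_{w\in\B(c,r)}\ \Phi_t(w)+\frac{\|w-c\|^2}{2\eta},\qquad p_t=\sigma_\beta(M_t(y_t)),\\
&\text{draw }i_t=i\text{ with probability }\frac{p_{t,i}}2+\frac1{2n},\\
&M_{t+1,i}=\begin{cases}\max\{M_{t,i},\ \ell_{h_i}(\cdot\,;y_t)\},&i=i_t,\\ M_{t,i},&i\ne i_t.\end{cases}
\end{aligned}
\end{equation}
The soft weights thus serve as switching probabilities, and an iteration makes one oracle call. Whenever $t$ is a positive multiple of $8n$, RSP first evaluates $\Phi(y_t)$ with $n$ calls and returns $y=y_t$ if
\begin{equation}\label{eq:test}
\Phi(y_t)-\Phi_t(y_t)\le\frac{\|y_t-c\|^2}{4\eta}.
\end{equation}

\begin{theorem}\label{thm:prox}
Let $h_1,\dots,h_n$ be convex and $L$-smooth. For every $c\in\R^d$ and $\beta>0$, \eqref{eq:RSP} with the parameters \eqref{eq:params} stops after at most $150\,n\log n$ oracle calls in expectation. For its output $y$ there is $s\in(0,\eta]$ such that
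\begin{equation}\label{eq:three}
2s\big(\Phi(y)-\Phi(u)\big)+\tfrac12\|y-c\|^2\le\|u-c\|^2-\|u-y\|^2\qquad\text{for all }u\in\R^d,
\end{equation}
and $s=\eta$ unless $\|y-c\|=r$.
\end{theorem}

So $\O(\log n)$ passes over the functions buy an implicit step whose step size is of order $n/L$. The parameter $\beta$ limits only the radius of the step. The vector $y_t-c$ lies in the span of the stored gradients, so the subproblem in \eqref{eq:RSP} can be written with at most $n+t$ variables, whatever the dimension $d$.

\section{Accelerated Switching}\label{sec:accel}
We first drive $H$ below $\epsilon$ at a fixed level and then search for the right level.

\subsection{Acceleration at a Fixed Level}\label{sec:level}
The Accelerated Switching Method (ASM) works in stages. A stage receives a tolerance $\delta$ and a point $x$ with $H(x)\le2\delta$. It sets $z=w_1$ and
\begin{equation}\label{eq:stage}
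\beta=\frac{2\log n}\delta,\qquad
N=\max\Big\{1,\Big(\frac{LD^2\log n}\delta\Big)^{1/3},\Big(\frac{LD^2}{n\delta}\Big)^{1/2}\Big\},\qquad\alpha=\frac1N.
\end{equation}
While $\Phi(x)>\delta/2$, it repeats
\begin{equation}\label{eq:ASM}\tag{ASM}
\begin{aligned}
&c=(1-\alpha)x+\alpha z,\qquad y=\text{output of RSP with center }c,\\
&\begin{cases}
x\leftarrow y&\text{if }\Phi(y)\le\Phi(x)-\alpha\delta/8\quad\text{(descent step)},\\
z\leftarrow z+(y-c)/\alpha&\text{otherwise}\quad\text{(momentum step)}.
\end{cases}
\end{aligned}
\end{equation}
If the stage takes more than $8N$ momentum steps, ASM stops and reports failure. Otherwise the stage ends with $\Phi(x)\le\delta/2$, so $H(x)\le\delta$ by \eqref{eq:smax}. Starting from a point $x_0$, ASM runs the stages with $\delta=2^j\epsilon$ for $j=\lfloor\log_2K\rfloor,\dots,1,0$, passing $x$ from each stage to the next.

\begin{theorem}\label{thm:level}
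Let $h_1,\dots,h_n$ be convex and $L$-smooth, and let $H(x_0)\le LD^2$. Define
\begin{equation}\label{eq:C}
\C(n,K)=\Big(n\,(K\log n)^{1/3}+\sqrt{nK}\Big)\log n.
\end{equation}
Then ASM makes $\O(\C(n,K))$ oracle calls in expectation, and it either returns a point $x$ with $H(x)\le\epsilon$ or reports failure. It never reports failure if some $\bar w\in\B(w_1,D)$ has $H(\bar w)\le\epsilon/4$.
\end{theorem}

The exponents come from balancing three counts. The last stage takes $\O(N)$ descent steps. When $\bar w$ exists, it also takes $\O(K\log n/N^2)$ momentum steps that reach the boundary of the ball, and $\O(K/(nN))$ that do not.

\subsection{Searching for the Level}
If $f^\ast$ is known, one run of ASM at $\tau=f^\ast$ solves \eqref{eq:P}. In general, and to obtain $x_0$, we begin by solving the linearized problem
\begin{equation}\label{eq:init}
\tau_0=\min_{w\in\B(w_1,D)}\big\{\ell_f(w;w_1):\ \ell_{g_i}(w;w_1)\le0\text{ for all }i\in[m]\big\}.
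\end{equation}
Let $x_0$ be a minimizer and let $G_1=\|\nabla f(w_1)\|$. Define the levels
\[
\tau_k=\tau_0+\frac\epsilon4\Big(1+\frac1{2K}\Big)^{k-1}\qquad(k\ge1),
\]
and let $k_{\max}$ be the least $k$ with $\tau_k\ge\tau_0+2G_1D+LD^2/2$. To \emph{test} $k$ means to run ASM from $x_0$ on the functions \eqref{eq:level} with $\tau=\tau_k$.

The search tests $k_{\max}$ and sets $a=-1$, $b=k_{\max}$. While $b-a>1$, it tests $k=\lfloor(a+b)/2\rfloor$, and sets $a=k$ after a failure and $b=k$ after a success. It outputs the point returned by the test of the final $b$.

\begin{theorem}[Main result]\label{thm:main}
In \eqref{eq:P}, let $f,g_1,\dots,g_m$ be convex and $L$-smooth, let $\|w_1-w^\ast\|\le D$, and let $K=LD^2/\epsilon\ge1$. Define
\[
n=m+1,\qquad\Lambda=\log(2K)+\log\log\Big(3+\frac{G_1D}\epsilon\Big).
\]
Then ASM with the level search stops with probability one, and its output is an $\epsilon$-solution. Its expected number of oracle calls is
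\[
\O\Big(\big(n\,(K\log n)^{1/3}+\sqrt{nK}\big)\,\Lambda\log n\Big),
\]
with an absolute implied constant. If $f^\ast$ is known, the factor $\Lambda$ can be dropped.
\end{theorem}

In the setting of \cite[Theorem 2]{umh} we have $m=1$, and Lemma \ref{lem:minorant} gives $G_1\le LD+\sqrt{2L\Delta_{\max}}$. The bound \eqref{eq:old} therefore improves to
\[
\O\Big(\sqrt K\,\big[\log(2K)+\log\log(3+\Delta_{\max}/\epsilon)\big]\Big).
\]
Theorem \ref{thm:main} also covers functions that are unbounded below and problems that have no Lagrange multiplier. A simpler search handles the problem studied in \cite{cjjs21,cjjs24}.

\begin{corollary}\label{cor}
Let $\phi_1,\dots,\phi_n$ be convex and $L$-smooth, with $n\ge2$. A point $x$ with
\[
\max_i\phi_i(x)\le\min_{w\in\B(w_1,D)}\max_i\phi_i(w)+\epsilon
\]
can be found with $\O(\C(n,K)\log(2K))$ oracle calls in expectation.
\end{corollary}

\section{Optimality and the Need for Randomization}\label{sec:lower}
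In this section an \emph{instance} is a problem \eqref{eq:P} that satisfies the hypotheses of Theorem \ref{thm:main} for given $m,L,D,\epsilon$. Algorithms may query any point of $\R^d$ and do unlimited computation between calls.

\begin{theorem}\label{thm:rand}
Let $m\ge1$ and $K\ge200$, and let $d$ be large enough in terms of $m$ and $K$. For every randomized algorithm that makes at most $10^{-3}(mK^{1/3}+\sqrt{mK})$ oracle calls, there is an instance on which it finds an $\epsilon$-solution with probability at most $1/3$.
\end{theorem}

By truncation, an algorithm that is always correct needs at least two thirds of this many calls in expectation on some instance. Theorem \ref{thm:main} is therefore optimal up to the factor $\Lambda\log^{4/3}n$. The order of this lower bound and the idea of a randomly labeled chain are due to \cite{cjjs21}. We include a proof that applies directly to \eqref{eq:P} with unbounded queries.

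\begin{theorem}\label{thm:det}
Let $m\ge2$ and $K\ge25$, and let $d$ be large enough in terms of $m$ and $K$. Every deterministic algorithm that makes at most $\lfloor m/2\rfloor\lfloor\sqrt K/5\rfloor$ oracle calls fails to find an $\epsilon$-solution on some instance.
\end{theorem}

The proof adapts the finite-sum adversary of Woodworth and Srebro \cite{ws}. It follows that no deterministic switching rule, hard or soft, can attain \eqref{eq:new} for all $m$ and $K$.

\section{Conclusion}\label{sec:conclusion}
Up to logarithmic factors, the randomized oracle complexity of smooth convex optimization with $m$ smooth convex constraints is $mK^{1/3}+\sqrt{mK}$, and a switching method attains it. Two changes to soft switching make this possible: the constraints are compared with $f-\tau$ instead of a fixed tolerance, and the switching probabilities are computed from stored lower models.

We do not know which of the logarithmic factors are necessary. It is also open how little arithmetic is compatible with this number of oracle calls, and what remains of the bound when function values are noisy.

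\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:prox}}
The test \eqref{eq:test} does not change the models, so we may analyze \eqref{eq:RSP} as if it ran forever. Define
\[
P(w)=\Phi(w)+\frac{\|w-c\|^2}{2\eta},\qquad P_t(w)=\Phi_t(w)+\frac{\|w-c\|^2}{2\eta}.
\]
Each $M_{t,i}$ is convex and satisfies $\ell_{h_i}(\cdot\,;c)\le M_{t,i}\le h_i$. Hence $\Phi_t$ is convex and $P_t\le P$ on $\R^d$. Let $\hat y$ minimize $P$ over $\B(c,r)$, and put
\[
\gamma_t=P(\hat y)-P_t(y_t),\qquad E_t=\Phi(y_t)-\Phi_t(y_t),\qquad\rho=\|\hat y-c\|.
\]
We have $P_t(\hat y)\le P(\hat y)\le P(y_t)$, and $P_t$ is $(1/\eta)$-strongly convex with minimizer $y_t$ over the ball. Therefore
\begin{equation}\label{eq:gaps}
\frac{\|y_t-\hat y\|^2}{2\eta}\le\gamma_t\le E_t.
\end{equation}

\paragraph{Optimality conditions.}
There is $\xi\in\partial\Phi_t(y_t)$ such that $-\xi-(y_t-c)/\eta$ lies in the normal cone of $\B(c,r)$ at $y_t$. This means that
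\begin{equation}\label{eq:opt}
\langle\xi+(y_t-c)/\eta,\ w-y_t\rangle\ge0\qquad\text{for all }w\in\B(c,r).
\end{equation}
The normal cone is $\{0\}$ in the interior and is generated by $y_t-c$ on the boundary. So $\xi=(c-y_t)/s$ for some $s\in(0,\eta]$, with $s=\eta$ unless $\|y_t-c\|=r$.

Write $p=p_t$. By the chain rule, the directional derivative of $\Phi_t$ at $y_t$ is the $p$-weighted sum of those of the $M_{t,i}$. Hence $\xi=\sum_ip_ia_i$ for some $a_i\in\partial M_{t,i}(y_t)$.

\paragraph{The output inequality.}
Suppose that $y=y_t$ passes \eqref{eq:test}. Since $s\le\eta$, for every $u\in\R^d$ we have
\[
\Phi(u)\ge\Phi_t(y)+\langle\xi,u-y\rangle\ge\Phi(y)-\frac{\|y-c\|^2}{4s}+\frac{\langle c-y,u-y\rangle}s.
\]
Multiply by $2s$ and use $2\langle c-y,u-y\rangle=\|y-c\|^2+\|u-y\|^2-\|u-c\|^2$. This gives \eqref{eq:three}.

\paragraph{The model error.}
Let $S_i=h_i(y_t)-M_{t,i}(y_t)$. By \eqref{eq:sandwich} and \eqref{eq:params}, $0\le S_i\le Lr^2/2=1/\beta$. Since $e^v\le1+2v$ for $v\in[0,1]$,
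\begin{equation}\label{eq:error}
E_t=\frac1\beta\log\sum_ip_ie^{\beta S_i}\le2\sum_ip_iS_i.
\end{equation}

\paragraph{Progress from one switch.}
For each $j$, the affine function $A_j(w)=M_{t,j}(y_t)+\langle a_j,w-y_t\rangle$ satisfies $A_j\le M_{t,j}\le h_j$ on $\R^d$. By Lemma \ref{lem:minorant}, the vector $e_j=\nabla h_j(y_t)-a_j$ has $\|e_j\|^2\le2LS_j$.

Suppose $i_t=i$, and let $\theta_i=1/(1+np_i)\in(0,1]$. Then $M_{t+1,j}\ge A_j$ for all $j$, and
\[
M_{t+1,i}(w)\ge(1-\theta_i)A_i(w)+\theta_i\,\ell_{h_i}(w;y_t)=A_i(w)+\theta_i\big(S_i+\langle e_i,w-y_t\rangle\big).
\]
The gradient inequality for $\smax_\beta$ at $M_t(y_t)$ now gives
\begin{align*}
\Phi_{t+1}(w)&\ge\Phi_t(y_t)+\sum_jp_j\big(M_{t+1,j}(w)-M_{t,j}(y_t)\big)\\
&\ge\Phi_t(y_t)+\langle\xi,w-y_t\rangle+\theta_ip_i\big(S_i+\langle e_i,w-y_t\rangle\big).
\end{align*}
Add $\|w-c\|^2/(2\eta)$, expand it around $y_t$, and apply \eqref{eq:opt}. For $w\in\B(c,r)$ we obtain
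\begin{align*}
P_{t+1}(w)-P_t(y_t)&\ge\theta_ip_iS_i+\theta_ip_i\langle e_i,w-y_t\rangle+\frac{\|w-y_t\|^2}{2\eta}\\
&\ge\theta_ip_iS_i-\frac\eta2(\theta_ip_i)^2\|e_i\|^2\\
&\ge\theta_ip_iS_i\,(1-\eta L\theta_ip_i)\ \ge\ \tfrac12\theta_ip_iS_i.
\end{align*}
The last step uses $\theta_ip_i\le1/n$ and $\eta L=n/2$. Taking $w=y_{t+1}$ shows that $\gamma_t-\gamma_{t+1}\ge\theta_ip_iS_i/2$.

Index $i$ is drawn with probability $(1+np_i)/(2n)=1/(2n\theta_i)$. Let $\E_t$ denote expectation given $i_0,\dots,i_{t-1}$. By \eqref{eq:error} and \eqref{eq:gaps},
\[
\gamma_t-\E_t\gamma_{t+1}\ge\frac1{4n}\sum_ip_iS_i\ge\frac{E_t}{8n}\ge\frac{\gamma_t}{8n}.
\]
Thus $\E\gamma_t\le e^{-t/(8n)}\gamma_0$. Since $\gamma_{t+1}\ge0$, the same line gives $E_t\le8n\gamma_t$, and so
\begin{equation}\label{eq:linear}
\E E_t\le8n\,e^{-t/(8n)}\gamma_0.
\end{equation}

\paragraph{The initial gap.}
By \eqref{eq:sandwich}, $P(w)\le P_0(w)+\frac L2\|w-c\|^2$. Take $w=\hat y+\lambda(y_0-\hat y)\in\B(c,r)$ with $\lambda=1/(2n)$. Convexity gives $P_0(w)\le P(\hat y)-\lambda\gamma_0$, and \eqref{eq:gaps} gives $\|w-c\|^2\le2\rho^2+4\eta\lambda^2\gamma_0$. Hence
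\[
0\le P(w)-P(\hat y)\le-\lambda\gamma_0+L\rho^2+n\lambda^2\gamma_0=L\rho^2-\frac{\gamma_0}{4n}.
\]
It follows that
\begin{equation}\label{eq:initial}
\gamma_0\le4nL\rho^2=2n^2\rho^2/\eta.
\end{equation}

\paragraph{The stopping time.}
If $\rho=0$, then $E_t=0$ by \eqref{eq:linear} and \eqref{eq:initial}, and the first test passes. Let $\rho>0$. If $E_t\le\rho^2/(16\eta)$, then \eqref{eq:gaps} gives $\|y_t-\hat y\|\le\rho/2$. In that case $\|y_t-c\|\ge\rho/2$, and \eqref{eq:test} holds. By Markov's inequality, \eqref{eq:linear}, and \eqref{eq:initial}, the test at $t=8nk$ therefore fails with probability at most $256\,n^3e^{-k}$. The expected number of tests is at most
\[
\sum_{k\ge0}\min\{1,256\,n^3e^{-k}\}\le9+3\log n.
\]
Initialization takes $n$ calls. Each test, together with the $8n$ iterations before it, takes $9n$ calls. The expected total is at most $n(82+27\log n)\le150\,n\log n$. \qed

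\section{Proof of Theorem \ref{thm:level}}
The first stage has $2\delta>K\epsilon=LD^2\ge H(x_0)$. Each completed stage ends with $H(x)\le\delta$, which is the entry condition of the next. So a point returned by ASM has $H(x)\le\epsilon$.

\paragraph{Cost.}
A stage starts with $\Phi(x)\le2\delta$ and continues only while $\Phi(x)>\delta/2$. Each descent step lowers $\Phi(x)$ by at least $\delta/(8N)$, so there are at most $12N+1$ of them. There are at most $8N+1$ momentum steps by construction. The stage therefore runs RSP at most $22N$ times.

For $\delta=2^j\epsilon$ we have $LD^2/\delta=2^{-j}K\ge1$, and so
\[
N\le2\,(2^{-j}K\log n)^{1/3}+(2^{-j}K/n)^{1/2}.
\]
Summing over $j$, ASM runs RSP at most $220\,(K\log n)^{1/3}+88\,(K/n)^{1/2}$ times. By Theorem \ref{thm:prox}, each run has conditional expected cost at most $150\,n\log n$. The values $h_i(x)$ and $h_i(y)$ needed in \eqref{eq:ASM} are known from the stopping tests, apart from $n$ calls at $x_0$. The expected total is $\O(\C(n,K))$.

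\paragraph{No failure when $\bar w$ exists.}
Fix a stage. Then $\Phi(\bar w)\le H(\bar w)\le\delta/4$. Consider a momentum step from $z$ to $z^+$, and let $u=(1-\alpha)x+\alpha\bar w$. By convexity and $\Phi(x)>\delta/2$,
\[
\Phi(u)\le\Phi(x)-\alpha\big(\Phi(x)-\delta/4\big)\le\Phi(x)-\alpha\delta/4.
\]
The descent condition failed, so $\Phi(y)-\Phi(u)\ge\alpha\delta/8$. Also $u-c=\alpha(\bar w-z)$ and $u-y=\alpha(\bar w-z^+)$. Now apply \eqref{eq:three}, and recall that $s=\eta$ or $\|y-c\|=r$:
\[
\|\bar w-z\|^2-\|\bar w-z^+\|^2\ge\frac{s\delta}{4\alpha}+\frac{\|y-c\|^2}{2\alpha^2}\ge\min\Big\{\frac{\eta\delta N}4,\frac{r^2N^2}2\Big\}.
\]
By \eqref{eq:params} and \eqref{eq:stage},
\[
\frac{\eta\delta N}4=\frac{n\delta N}{8L}\ge\frac{D^2}{8N},\qquad
\frac{r^2N^2}2=\frac{\delta N^2}{2L\log n}\ge\frac{D^2}{2N}.
\]
So each momentum step lowers $\|\bar w-z\|^2$ by at least $D^2/(8N)$. This quantity starts at most $D^2$ and is unchanged by descent steps. Hence there are at most $8N$ momentum steps, and the stage does not fail. \qed

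\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $H_\tau=\max\{f-\tau,g\}$. By \eqref{eq:sandwich}, $w^\ast$ is feasible in \eqref{eq:init}. So $x_0$ exists by compactness, and $\tau_0\le f^\ast$. Again by \eqref{eq:sandwich},
\begin{equation}\label{eq:x0}
H_\tau(x_0)\le LD^2/2\qquad\text{for all }\tau\ge\tau_0.
\end{equation}
Thus Theorem \ref{thm:level} applies to every test. If $f^\ast$ is known, applying it once with $\tau=f^\ast$ and $\bar w=w^\ast$ proves the last claim of the theorem.

In general, $f^\ast\le f(w_1)+G_1D+LD^2/2$ and $\tau_0\ge f(w_1)-G_1D$, so $f^\ast\le\tau_{k_{\max}}$. Let $k^\ast\le k_{\max}$ be the largest index with $\tau_{k^\ast}\le f^\ast$. We claim that some $\bar w\in\B(w_1,D)$ has $H_{\tau_{k^\ast}}(\bar w)\le\epsilon/4$.

If $k^\ast=0$, then $f^\ast-\tau_0<\epsilon/4$, and $\bar w=w^\ast$ works. If $k^\ast\ge1$, then
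\[
f^\ast-\tau_{k^\ast}<\tau_{k^\ast+1}-\tau_{k^\ast}=\frac{\tau_{k^\ast}-\tau_0}{2K}\le\frac{f^\ast-\tau_0}{2K}.
\]
So $\tau_{k^\ast}=(1-\theta)f^\ast+\theta\tau_0$ for some $\theta\in[0,1/(2K)]$. Take $\bar w=(1-\theta)w^\ast+\theta x_0$. The function $H_\tau(w)$ is jointly convex in $(\tau,w)$, and $H_{f^\ast}(w^\ast)=0$. With \eqref{eq:x0} this gives $H_{\tau_{k^\ast}}(\bar w)\le\theta LD^2/2\le\epsilon/4$, proving the claim.

Since $H_\tau$ is nonincreasing in $\tau$, Theorem \ref{thm:level} shows that no test of an index $k\ge k^\ast$ fails. In particular, the test of $k_{\max}$ succeeds, and the search always has $a<k^\ast$. It ends with $b=a+1\le k^\ast$, so $\tau_b\le f^\ast$. The output $x$ satisfies $H_{\tau_b}(x)\le\epsilon$ and is therefore an $\epsilon$-solution.

Finally, $\log(1+1/(2K))\ge1/(4K)$ gives
\[
k_{\max}\le2+4K\log(8G_1D/\epsilon+2K).
\]
The search runs at most $1+\lceil\log_2(k_{\max}+1)\rceil=\O(\Lambda)$ tests. Each has conditional expected cost $\O(\C(n,K))$, and forming \eqref{eq:init} takes $n$ calls.
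\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\tau^\ast$ be the minimum of $\max_i\phi_i$ over $\B(w_1,D)$, attained at $\bar w$. Let $\tau_0$ be the minimum of $\max_i\ell_{\phi_i}(\cdot\,;w_1)$ over the same ball, attained at $x_0$. By \eqref{eq:sandwich},
\[
\tau_0\le\tau^\ast\le\max_i\phi_i(x_0)\le\tau_0+LD^2/2.
\]
Run the same search with $\tau_k=\tau_0+k\epsilon/4$, $k_{\max}=\lceil2K\rceil$, and $h_i=\phi_i-\tau_k$. Let $k^\ast$ be the largest index with $\tau_{k^\ast}\le\tau^\ast$. For $k\ge k^\ast$ we have $H(\bar w)\le\epsilon/4$, so these tests succeed. After $\O(\log(2K))$ tests the search ends with $b\le k^\ast$, and its output satisfies $\max_i\phi_i(x)\le\tau_b+\epsilon\le\tau^\ast+\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:rand}}
After translating and rescaling, we may take $w_1=0$ and $D=1$, so that $K=L/\epsilon$. Set
\[
J=\Big\lfloor\max\Big\{\Big(\frac K{200}\Big)^{1/3},\Big(\frac K{200m}\Big)^{1/2}\Big\}\Big\rfloor\ge1,\qquad
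\mu=\min\{m,J\},\qquad\zeta=\frac1{16J^4}.
\]
Then $J^2\mu\le K/200$ and $mJ/16\ge(mK^{1/3}+\sqrt{mK})/960$. It therefore suffices to treat algorithms that make exactly $T=\lfloor mJ/16\rfloor$ calls.

\paragraph{The instance.}
Draw a uniformly random orthonormal sequence $v_1,\dots,v_J\in\R^d$. Independently, draw labels $\pi_1,\dots,\pi_J$ that are independent and uniform in $[m]$. Let $\varrho(w)=\sqrt{1+\|w\|^2}$, $b_0(w)=J^{-1/2}$, and $b_j(w)=\langle v_j,w\rangle$. Define the \emph{links} $\psi_j=b_{j-1}-b_j-\zeta\varrho$ for $j\in[J]$, and set
\begin{equation}\label{eq:hard}
f=0,\qquad g_i(w)=\frac L{20}\Big[\sum_{j:\,\pi_j=i}[\psi_j(w)]_+^2+2J\zeta\big(\|w\|^2-1\big)\Big].
\end{equation}
The unit vector $w^\ast=J^{-1/2}\sum_jv_j$ makes every link negative. So $g_i(w^\ast)=0$ for all $i$, and $w^\ast$ solves \eqref{eq:P}.

\paragraph{Convexity and smoothness.}
The bracket in \eqref{eq:hard} has a locally Lipschitz gradient. Outside the null set on which some link vanishes, its Hessian is
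\[
2\sum_{j\in I}\nabla\psi_j\nabla\psi_j^\top-2\zeta\Big(\sum_{j\in I}\psi_j\Big)\nabla^2\varrho+4J\zeta\,\mathrm{Id},
\qquad I=\{j:\pi_j=i,\ \psi_j>0\}.
\]
We have $\psi_j\le2\varrho$ and $0\preceq\nabla^2\varrho\preceq\mathrm{Id}/\varrho$. So the last two terms add up to a matrix between $0$ and $4J\zeta\,\mathrm{Id}$. For a unit vector $e$, with $v_0=0$,
\[
\sum_j\langle\nabla\psi_j,e\rangle^2\le2\sum_j\langle v_{j-1}-v_j,e\rangle^2+2J\zeta^2\le8+2J\zeta^2.
\]
The Hessian thus lies between $0$ and $20\,\mathrm{Id}$ almost everywhere. Hence $g_i$ is convex and $L$-smooth.

\paragraph{Solutions must correlate with $v_J$.}
We show that
\begin{equation}\label{eq:far}
|b_J(w)|\le\zeta\varrho(w)/2\quad\Longrightarrow\quad g(w)>\epsilon.
\end{equation}
Suppose first that $\varrho(w)\le5J^{5/2}$. Then
\[
\sum_j\psi_j(w)\ge J^{-1/2}-\tfrac32J\zeta\varrho(w)\ge\tfrac12J^{-1/2},
\]
so $\sum_j[\psi_j(w)]_+^2\ge1/(4J^2)$ by the Cauchy--Schwarz inequality. At most $\mu$ constraints contain a link. For some $i$, the bracket in \eqref{eq:hard} is therefore at least
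\[
\frac1{4J^2\mu}-\frac1{8J^3}\ge\frac1{8J^2\mu}.
\]
If instead $\varrho(w)>5J^{5/2}$, every bracket is at least $(25J^5-2)/(8J^3)\ge1$. In both cases $g(w)\ge L/(160J^2\mu)>\epsilon$.

\paragraph{A simulated oracle.}
Run the algorithm against a simulator with a counter $k$, initially $0$. Calls to $f$ are answered truthfully. On a call to $g_i$, the simulator first increases $k$ by one if $k<J$ and $i=\pi_{k+1}$. It then answers according to \eqref{eq:hard} with the links $j>k$ left out.

Say that a query point, or the output point, $w$ is \emph{good} if $|b_j(w)|<\zeta\varrho(w)/2$ for all $j>k$, where $k$ is the counter when $w$ is chosen. At a good point all links $j\ge k+2$ are negative, so they affect neither values nor gradients. Link $k+1$ is included in the answer whenever it belongs to the queried function. Consequently, if all points are good, the simulated run coincides with the true run.

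Fix one of the $T+1$ points and a value $k$. The event that the counter equals $k$ when this point is chosen is determined by the algorithm's random seed, the labels, and $v_1,\dots,v_k$. On that event, so is the point $w$ itself. Given these data, each $v_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $d-k$. Its conditional second moment along $w$ is thus at most $\|w\|^2/(d-J)$. By Markov's inequality and a union bound, some point fails to be good with probability at most
\[
\frac{4J(T+1)}{\zeta^2(d-J)},
\]
which is at most $1/12$ for large $d$.

\paragraph{The counter advances slowly.}
Let $T_j$ be the number of calls that it takes the counter to move from $j-1$ to $j$, with $T_j=\infty$ if it never reaches $j$. Condition on the seed, the vectors $v_1,\dots,v_J$, and $\pi_1,\dots,\pi_{j-1}$. While the counter equals $j-1$, the algorithm follows a fixed sequence of calls until it first queries $g_{\pi_j}$. Since $\pi_j$ is still uniform, $\mathbb P(T_j\le m/8)\le1/8$.

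If the counter reaches $J$ within $T\le mJ/16$ calls, at least $J/2$ of the $T_j$ are at most $m/8$. By Markov's inequality this has probability at most $1/4$. So with probability at least $2/3$, all points are good and the final counter is below $J$. Then, by \eqref{eq:far}, the output of the true run is not an $\epsilon$-solution. The success probability is at most $1/3$ on average over the instances, and hence on one of them. \qed

\section{Proof of Theorem \ref{thm:det}}
Again take $w_1=0$, $D=1$, and $f=0$. Let $J=\lfloor\sqrt K/5\rfloor$, $T=J\lfloor m/2\rfloor$, and $d\ge T+J+1$. We may assume that the algorithm makes exactly $T$ calls. We will choose orthonormal vectors $v_1,\dots,v_J$ and sets $I_1,\dots,I_J\subseteq[m]$. With $b_0=J^{-1/2}$ and $b_j(w)=\langle v_j,w\rangle$, the instance is
\[
g_i(w)=\frac L8\sum_{j:\,i\in I_j}\big(b_{j-1}(w)-b_j(w)\big)^2.
\]
These functions are convex and $L$-smooth, and they vanish at the unit vector $w^\ast=J^{-1/2}\sum_jv_j$.

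Split the calls into $J$ rounds of $\lfloor m/2\rfloor$ calls each. In round $j$, answer using only the terms with index below $j$, which are already fixed. After the round, let $I_j$ be the set of constraints not queried in it, so that $|I_j|\ge m/2$. Choose $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to all points queried so far. Choose $v_J$ to be orthogonal to the output $\hat w$ as well.

These answers agree with the final instance. Indeed, if $g_i$ is queried at $w$ in round $j$, then $i\notin I_j$. Each term with index $l>j$ has $b_{l-1}(w)=b_l(w)=0$, so its value and gradient vanish at $w$.

Since $b_J(\hat w)=0$, the differences $b_{j-1}(\hat w)-b_j(\hat w)$ sum to $J^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
g(\hat w)\ge\frac1m\sum_ig_i(\hat w)\ge\frac L{16}\sum_{j=1}^J\big(b_{j-1}(\hat w)-b_j(\hat w)\big)^2\ge\frac L{16J^2}\ge\frac{25}{16}\,\epsilon.
\]
So $\hat w$ is not an $\epsilon$-solution. \qed

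\end{document}
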